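\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\Far{\mathrm{Far}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Distributional Fairness under Composition\\ via Decentralized Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with $k$ outputs can be post-processed to distributional parity by transporting each group to a Wasserstein barycenter. The resulting squared error equals the model's unfairness $u$. This method needs one party to see all the outputs, whereas in a composed system each output belongs to a different party. In this paper, we determine what this restriction costs. Suppose the outputs are bounded, every group has probability at least $1/m$ with $m\le 2^k$, and the parties share a random seed and exchange $b$ bits per output on average. We show that the optimal worst-case error of exact joint parity is, up to universal constants,
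\[
u+k\,2^{-\Theta(b)}\min\big\{1,\ (mu)^{1/3},\ (mu/b)^{1/2}\big\}.
\]
Thus parity is attainable at vanishing error with no communication, at a cube-root rate. Unlimited one-way communication does not improve this rate, and matching the centralized error takes $\Theta(k\log(k/u))$ bits. With neither a seed nor communication, the error need not vanish at all. For Gaussian outputs, we find the optimal method without communication exactly, as the solution of a semidefinite program.
\end{abstract}

\section{Introduction}

Many decisions rest on several predictions about the same person. A lender, for example, may combine a credit score, a fraud score and an income estimate, by a rule that changes over time. A natural fairness requirement is then \emph{distributional parity}: the vector of outputs should have the same joint distribution in every sensitive group. Every decision based on that vector alone then satisfies demographic parity.

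For a single output, the least costly way to obtain parity is to transport each group to a Wasserstein barycenter \citep{chzhen2020,gouic2020}. \citet{li2025} pointed out that applying this repair to each output is not enough, because equal marginals do not imply equal joint distributions. They extended the barycenter solution to vectors and proposed it as a remedy for the failures of fairness under composition found by \citet{dwork2019}.

However, the barycenter solution reads the whole vector before it changes any coordinate. In a composed system, the outputs come from different modules or organizations, and there may be nobody who holds all of them before they are released. Each party can change only its own output, while the unfairness may lie entirely in the dependence between outputs.

Such parties are not helpless. Let $(Y_1,Y_2)$ be jointly Gaussian with standard marginals, with correlation $\rho\in(0,1)$ in one group and $-\rho$ in the other. Suppose the two parties share a standard Gaussian $G$ and release
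\begin{equation}\label{eq:toy}
Z_1=\frac{Y_1+\sqrt\rho\,G}{1+\rho},\qquad Z_2=\frac{Y_2\mp\sqrt\rho\,G}{1+\rho},
\end{equation}
with the minus sign in the first group. Then $Z\sim N(0,I/(1+\rho))$ in both groups, although no message was sent. The squared error is $2\rho/(1+\rho)$, while a central party would incur only $1-\sqrt{1-\rho^2}\approx\rho^2/2$. The example raises three questions: (1) can a nearly fair system always be made exactly fair at small error without communication; (2) how much accuracy must be lost relative to a central party; and (3) how much communication is needed to recover it? Our contributions are as follows.

\begin{itemize}
\item We determine the worst-case trade-off between error and communication for fair composition (Theorem~\ref{thm:main}). The bounds match up to universal constant factors in the error and in the number of bits. They do so simultaneously in the number of outputs, the number of groups (up to $2^k$) and the initial unfairness. The distributions are only assumed to be bounded.

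\item We give two protocols that attain this trade-off with exact parity. The first uses no communication and combines small noise with a rare shared lottery. The second corrects discrepancies of different sizes with messages of different precision.

\item We show that the shared seed cannot be replaced by independent randomization (Proposition~\ref{prop:private}), and that unlimited one-way communication does not improve the worst case (Proposition~\ref{prop:pipe}). For Gaussian outputs, we solve every instance of the problem without communication (Theorem~\ref{thm:gauss}). In particular, \eqref{eq:toy} is optimal.
\end{itemize}

\section{Related work}

Wasserstein barycenters \citep{agueh2011} were applied to fair repair by \citet{gordaliza2019} and to fair regression by \citet{chzhen2020}, \citet{gouic2020} and \citet{chzhen2022}. Vector-valued versions appear in \citet{zehlike2020}, \citet{xu2023}, \citet{xian2023} and \citet{li2025}. Recent work treats other losses and relaxed constraints \citep{feng2026,lince2026}. All these methods see the entire output. The multi-task method of \citet{hu2023} acts on each task separately, and it equalizes the marginals.

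\citet{dwork2019} showed that fair classifiers can compose into unfair systems, and gave remedies for several forms of composition. \citet{bower2017} studied fairness in pipelines, and \citet{wang2021} studied when fair components yield a fair recommender system. To our knowledge, no earlier work bounds the error that joint parity requires when the outputs are held separately, with or without communication.

Our model is related to non-interactive simulation \citep{kamath2016} and to the communication cost of generating correlations \citep{harsha2010}. In those problems the target distribution is prescribed. Here it is free, but it must be common to all groups and the outputs must stay close to the inputs.

Several of our tools are borrowed. Randomized repair appears in \citet{gordaliza2019}, and added noise in \citet{xian2023}. \citet{blanchet2024} used smoothing to compare causally constrained transport with ordinary transport. Our second protocol uses nested partitions, as in \citet{fournier2015}, and a random level of precision, as in \citet{rhee2015}. Our lower bound uses the classical discrepancy bound for bilinear forms \citep{chor1988}, in the multi-bit form familiar from two-source extractors \citep{dodis2004}.

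\section{Preliminaries}

Let $X$ be a feature vector and $S$ a sensitive attribute in a finite set $\cS$, with $p_s=\P(S=s)$. A trained model $f^*$ produces $Y=f^*(X,S)\in\R^k$, and $\nu_s$ is the law of $Y$ given $S=s$. Except in Theorem~\ref{thm:gauss}, we assume $Y\in[0,1]^k$. A post-processor $f$ is a possibly randomized rule that turns $(Y,S)$ into $Z\in\R^k$. Its error is
\[
\cR(f)=\E\|Z-Y\|^2 ,
\]
where $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive universal constants.

\subsection{Distributional Parity and Wasserstein Barycenters}

Let $\nu_{f|s}$ be the law of $Z$ given $S=s$, and let $\cW_2$ be the Wasserstein-2 distance.

\begin{definition}[Distributional parity]
A post-processor $f$ satisfies distributional parity if $\nu_{f|s}$ does not depend on $s$. Its unfairness is
\[
\cU(f)=\min_\nu\sum_{s\in\cS}p_s\cW_2^2(\nu_{f|s},\nu).
\]
\end{definition}

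This is the measure used by \citet{chzhen2022} and \citet{li2025}. We write $\cU(f^*)$ for the unfairness of the laws $\nu_s$, and $\nu_0$ for a minimizer, their barycenter. It can be taken to lie in $[0,1]^k$, since projection onto the cube does not increase distances. The triangle inequality and Minkowski's inequality give, for every $f$,
\begin{equation}\label{eq:central}
\sqrt{\cR(f)}+\sqrt{\cU(f)}\ge\sqrt{\cU(f^*)}.
\end{equation}
Moving each $\nu_s$ to $\nu_0$ along an optimal coupling gives parity with $\cR(f)=\cU(f^*)$. Hence $\cU(f^*)$ is exactly the error of the best centralized fair method.

\subsection{Decentralized Post-Processing}

There are $k$ parties, and party $j$ observes $Y_j$ and $S$. They share a seed $\omega$, independent of $(Y,S)$. The seed is drawn afresh for each individual and is not released with the outputs. Communication follows the standard blackboard model \citep{kushilevitz1997}.

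\begin{definition}[Protocol]
A protocol specifies a finite binary tree for each $(s,\omega)$. At each internal node, a designated party announces a bit that depends on its own $Y_j$, and this bit selects the next node. At a leaf, party $j$ releases $Z_j$ as a function of $Y_j$, $s$, $\omega$ and the leaf. All these functions are jointly measurable. We write $\cB(f)$ for the expected number of bits announced, and call $f$ \emph{silent} if $\cB(f)=0$.
\end{definition}

\subsection{Post-processing with a Communication Constraint}

Given a tolerance $\alpha\in[0,1]$ and a budget of $b\ge0$ bits per output, we consider
\begin{equation}\label{eq:problem}
\inf_{\text{protocols }f}\ \cR(f)\quad\text{s.t.}\quad \cU(f)\le\alpha\,\cU(f^*),\qquad \cB(f)\le bk .
\end{equation}
As in the centralized problem, $f$ may depend on the laws $\nu_s$. The budget concerns the processing of one individual. It may be far below one bit, in which case the parties communicate about only a small fraction of individuals.

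Let $\cE_\alpha(k,m,u,b)$ be the supremum of \eqref{eq:problem} over all finite families of laws on $[0,1]^k$ and all weights with $\min_sp_s\ge1/m$ and $\cU(f^*)\le u$.

\section{Structure of the Optimal Trade-off}

All proofs are in Appendix~\ref{app}. We first show that some coordination is necessary, however small the initial unfairness is.

\begin{proposition}\label{prop:private}
For every $k\ge2$ and $u>0$, there is a model with two equally likely groups and $\cU(f^*)\le u$ that has the following property. If the parties do not communicate and randomize independently of each other, then distributional parity forces $\cR(f)\ge(k-1)/8$.
\end{proposition}

Releasing a constant costs at most $k/4$, so such methods can be essentially as bad as discarding the model. A shared seed changes this. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $2\le m\le2^k$ be integers. Let $0<u\le k$, $b\ge0$ and $0\le\alpha\le1/100$. Put
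\begin{equation}\label{eq:eps}
\eps=\min\big\{1,\ (mu)^{1/3},\ (mu/b)^{1/2}\big\},
\end{equation}
where the last term is omitted if $b=0$. Then
\[
c\,\big(u+k\,2^{-Cb}\,\eps\big)\ \le\ \cE_\alpha(k,m,u,b)\ \le\ C\,\big(u+k\,2^{-b/2}\,\eps\big).
\]
The upper bound holds for all $m$. The lower bound holds even if there are only two parties, who hold the first $\lfloor k/2\rfloor$ outputs and the remaining ones.
\end{theorem}

When $mu\le1$, the theorem gives three regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Bits per output & Order of the optimal worst-case error\\
\midrule
$0\le b\le(mu)^{1/3}$ & $k\,(mu)^{1/3}$\\
$(mu)^{1/3}\le b\le1$ & $k\,(mu/b)^{1/2}$\\
$b\ge1$ & $u+k\,2^{-\Theta(b)}(mu)^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Remark:} The centralized error $u$ involves neither $k$ nor $m$. At $u=1/m$, a central party incurs a total error of at most $1/m$. A protocol with a bounded number of bits per output may have to incur an error of order $k$ on the same model. This is not an effect of demanding exact parity, since reducing the unfairness by a factor of $100$ is equally expensive.

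\begin{corollary}\label{cor:bits}
Fix a sufficiently large constant $A$. Under the assumptions of Theorem~\ref{thm:main}, the total number of bits needed to guarantee error at most $Au$ is $\Theta(k\log(k/u))$ as $k/u\to\infty$.
\end{corollary}

This is the order of communication needed to announce every output to precision $\sqrt{u/k}$. The direction of communication also matters. In a pipeline, a later stage may see all the raw outputs of an earlier stage, but not conversely.

\begin{proposition}\label{prop:pipe}
Let $k\ge2$, $u>0$ and $k'=\lfloor k/2\rfloor$. There is a model with two equally likely groups and $\cU(f^*)\le u$ that has the following property. Suppose $Z_1,\dots,Z_{k'}$ are functions of $(Y_1,\dots,Y_{k'},S,\omega)$, and the other $Z_j$ are arbitrary functions of $(Y,S,\omega)$. If $\cU(f)\le\cU(f^*)/100$, then $\cR(f)\ge ck\min\{1,u^{1/3}\}$.
\end{proposition}

These results concern the worst case. For Gaussian outputs, the best silent protocol can be found on every instance.

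\begin{theorem}\label{thm:gauss}
Suppose $\nu_s=N(a_s,\Sigma_s)$ with $\Sigma_s\succ0$, and let $\bar a=\sum_sp_sa_s$. The least error of a silent protocol satisfying distributional parity is
\begin{equation}\label{eq:sdp}
\min_{K,\,(D_s)}\ \sum_sp_s\Big(\|a_s-\bar a\|^2+\tr K-2\tr(D_s\Sigma_s)+\tr\Sigma_s\Big)
\quad\text{s.t.}\quad
\begin{pmatrix}K&D_s\\ D_s&\Sigma_s^{-1}\end{pmatrix}\succeq0,\ \ D_s\text{ diagonal}.
\end{equation}
It is attained by $Z=\bar a+D_S(Y-a_S)+(K-D_S\Sigma_SD_S)^{1/2}G$, where $G\sim N(0,I)$ is the seed.
\end{theorem}

In the example of the introduction with equal weights, symmetry and convexity allow us to take $D_1=D_2=\tau I$ and $K=\tau^2(1+\rho)I$. The optimum is at $\tau=1/(1+\rho)$, which gives \eqref{eq:toy}.

\section{Fair Post-Processing with Limited Communication}

We now describe the protocols behind the upper bound. Put $\Delta=mu$. Since $p_s\ge1/m$, we have $\sum_s\cW_2^2(\nu_s,\nu_0)\le\Delta$.

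\subsection{Smoothing}

For $\sigma\in(0,1]$, let $\gamma$ be the product density whose factors are $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. Each party can add its own coordinate of this noise. The following standard estimates turn a bound on transport cost into a bound on density ratios.

\begin{lemma}\label{lem:smooth}
\emph{(a)} In any dimension, $\int(\sqrt{\mu*\gamma}-\sqrt{\mu'*\gamma})^2\le3\,\cW_2^2(\mu,\mu')/\sigma^2$.

\emph{(b)} If $A,B\ge0$, $0<\theta\le1$ and $|A-B|>\theta B$, then $|A-B|\le(6/\theta)(\sqrt A-\sqrt B)^2$.
\end{lemma}

\subsection{Post-Processing without Communication}

Silent parties cannot tell whether $Y$ lies in a region where its group is over-represented. They can, however, \emph{add} probability wherever they like, by reading a common point from the seed. Algorithm~\ref{alg:silent} therefore raises every smoothed density to the upper envelope
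\[
\Lambda=\max_s(\nu_s*\gamma),\qquad\text{and uses the lottery probability}\qquad \eta=1-1\Big/\!\int\Lambda .
\]

\begin{algorithm}[ht]
\caption{Noise and Shared Lottery}\label{alg:silent}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the group $s$; party $j$ holds $Y_j$.
\STATE From the seed, toss a coin with probability $\eta$ of heads.
\STATE On tails, draw $\xi\sim\gamma$ from the seed and set $Z_j=Y_j+\xi_j$.
\STATE On heads, draw $Z$ from the seed with density proportional to $\Lambda-\nu_s*\gamma$.
\STATE {\bfseries Output:} party $j$ releases $Z_j$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:silent}
With $\sigma^2=\min\{1,\Delta^{1/3}\}$, Algorithm~\ref{alg:silent} satisfies distributional parity and has error at most $20k\min\{1,\Delta^{1/3}\}$.
\end{proposition}

For each seed and group, $Z_j$ is a nondecreasing function of $Y_j$. So, within a group, a person who scores higher on every output is never less likely to be accepted by a monotone decision rule.

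\subsection{Post-Processing with Communication}\label{sec:comm}

If the parties announce a cell that contains their outputs, a lottery can be held within that cell at a smaller error. A discrepancy of relative size $\theta$ can be corrected using only a fraction of order $\theta$ of the individuals. Smaller discrepancies can therefore be given longer messages.

Fix $\sigma\in(0,1]$, $\theta\in(0,1/16]$ and an integer $t\ge0$. Put $\theta_l=2^{-l}\theta$. Let $(Y,\bar Y)$ be an optimal coupling of $\nu_s$ and $\nu_0$, and let $\xi,\xi'\sim\gamma$ be independent of it and of each other. Define three densities in the variables $(v,z)\in\R^k\times\R^k$:
\[
P_s\ \text{of}\ (Y+\xi,\,Y+\xi'),\qquad Q_s\ \text{of}\ (Y+\xi,\,\bar Y+\xi'),\qquad P\ \text{of}\ (\bar Y+\xi,\,\bar Y+\xi').
\]
Messages will be computed from $v$, and $z$ will be released. The densities $P_s$ and $Q_s$ have the same $v$-marginal, and the $z$-marginal of $Q_s$ is $\nu_0*\gamma$ for every $s$.

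We split $d_s=Q_s-P_s$ according to its size relative to $P$, and center each piece:
\begin{align*}
g_{s,0}&=d_s\one\{|d_s|>\theta P\},\qquad g_{s,l}=d_s\one\{\theta_lP<|d_s|\le\theta_{l-1}P\}\quad(l\ge1),\\
d_{s,l}(v,z)&=g_{s,l}(v,z)-P(v,z)\,\frac{\int g_{s,l}(v,z')\,dz'}{\int P(v,z')\,dz'}\quad(l\ge0).
\end{align*}
A ratio with zero denominator is read as zero. Next, we define quantities common to all groups:
\[
n_0=\sum_s\big[(d_{s,0})_-+(P-2P_s)_+\big],\qquad n_l=\max_s\,(d_{s,l})_-\quad(l\ge1).
\]
A \emph{cell of depth $i$} is one of the $2^{ik}$ congruent cubes that partition $[-1,2]^k$. We write $\int_J$ for the integral over $J\times\R^k$. For $v$ in a cell $J$ of depth $t+l$, let
\[
w_l(v)=\int_Jn_l\Big/\int_JP .
\]
A cell $M$ of depth $t$ is \emph{good} if $\int_Mn_0<\frac14\int_MP$, and \emph{bad} otherwise. Put $w=\sum_{l\ge0}w_l$. Let $\Gamma=\sum_{l\ge0}(n_l-w_lP)$ on good cells, and $\Gamma=0$ on bad cells.

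\begin{lemma}\label{lem:split}
On good cells, $w_0\le1/4$, $w_l\le4\theta_l$ for $l\ge1$, and $w\le1/2$. Moreover, there are functions $A_{s,l}\ge0$ on the good cells such that
\begin{equation}\label{eq:split}
(1-2w)P_s+\sum_{l\ge0}A_{s,l}=Q_s+\Gamma
\qquad\text{and}\qquad
\int_JA_{s,l}=2\int_Jw_lP_s
\end{equation}
for every cell $J$ of depth $t+l$ contained in a good cell.
\end{lemma}

Let $q_l=8\theta_l$ for $l\ge1$ and $q_0=1-8\theta$. These numbers sum to one, and $2w_l\le q_l$ on good cells by the lemma. Algorithm~\ref{alg:comm} is therefore well defined.

\begin{algorithm}[ht]
\caption{Multi-Resolution Lottery}\label{alg:comm}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the group $s$; party $j$ holds $Y_j$. All random draws use the seed.
\STATE Let $V=Y+\xi$. Each party announces $t$ bits, which identify the cell $M\ni V$ of depth $t$.
\IF{$M$ is bad}
\STATE Draw $(\hat V,Z)$ with density proportional to $Q_s$ on $M\times\R^k$.
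\ELSE
\STATE Draw $l$ with probability $q_l$. Each party announces $l$ more bits, which identify the cell $J\ni V$ of depth $t+l$.
\STATE With probability $2w_l(V)/q_l$, draw $(\hat V,Z)$ with density proportional to $A_{s,l}$ on $J\times\R^k$. Otherwise let $(\hat V,Z)=(V,Y+\xi')$.
\ENDIF
\STATE {\bfseries Output:} party $j$ releases $Z_j$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:comm}
Algorithm~\ref{alg:comm} satisfies distributional parity. It has $\cB(f)\le k(t+16\theta)$ and
\[
\cR(f)\le C\Big(\cU(f^*)+k\sigma^2+k\,4^{-t}\min\Big\{1,\frac{\Delta}{\theta\sigma^2}\Big\}\Big).
\]
\end{proposition}

\section{Conclusion and Discussion}

We have determined how much coordination distributional parity requires in a composed system. Independent post-processing can fail completely. A shared seed gives exact parity at a cube-root rate. Communication improves this first to a square-root rate and then exponentially, until the centralized error is reached.

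Several limitations remain. Our protocols are built from the group distributions, and we do not study their estimation. Apart from the Gaussian case, we make no claim of computational efficiency in high dimension. The constants in the lower bound are far from practical, and the constant in the exponent of $2^{-\Theta(b)}$ is not determined. The cases $m\gg2^k$ and $\alpha$ close to one are also open.

\subsubsection*{Broader Impact Statement}

Parity here is an average over the seed, and it can fail for an observer who learns the seed. A lottery also gives a few people scores unrelated to their own. Both points should be weighed before such a method is used for consequential decisions.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:private}}

Let $\delta=\min\{1,u/k\}$. Let $\nu_1$ be uniform on $\{0,1\}^k$. Let $\nu_2$ be the mixture of $\nu_1$, with weight $1-\delta$, and the uniform law on $\{(0,\dots,0),(1,\dots,1)\}$, with weight $\delta$. Then $\cU(f^*)\le\delta k\le u$.

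In group 1 the coordinates of $Z$ are independent. By parity, they are also independent in group 2. Let $K_j(y,\cdot)$ be the law of $Z_j$ given $Y_j=y$ in group 2. For $i\ne j$ and Borel sets $A,B$, in that group,
\[
0=\Cov\big(\one_A(Z_i),\one_B(Z_j)\big)=\tfrac\delta4\,\big(K_i(1,A)-K_i(0,A)\big)\big(K_j(1,B)-K_j(0,B)\big).
\]
Hence $K_j(0,\cdot)=K_j(1,\cdot)$ for all but at most one $j$. For each such $j$, $Z_j$ is independent of $Y_j$ in group 2, so $\E[(Z_j-Y_j)^2\mid S=2]\ge1/4$. \qed

\subsection{Proofs of Lemma~\ref{lem:smooth} and Proposition~\ref{prop:silent}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) The function $\sqrt\gamma$ is Lipschitz with compact support. Direct calculation gives $\int(\partial_i\sqrt\gamma)^2=\pi^2/(4\sigma^2)$, and $\int\partial_i\sqrt\gamma\,\partial_j\sqrt\gamma=0$ for $i\ne j$ by symmetry. Therefore
\[
\int\big(\sqrt{\gamma(\cdot-y)}-\sqrt{\gamma(\cdot-y')}\big)^2\le\int\big((y-y')\cdot\nabla\sqrt\gamma\big)^2\le\frac{3\|y-y'\|^2}{\sigma^2}.
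\]
The map $(A,B)\mapsto(\sqrt A-\sqrt B)^2$ is convex. Averaging over an optimal coupling and applying Jensen's inequality proves (a).

(b) We have $A+B\le|A-B|+2B\le3|A-B|/\theta$. Thus $(\sqrt A-\sqrt B)^2\ge(A-B)^2/(2(A+B))\ge\theta|A-B|/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:silent}]
Write $\mu_s=\nu_s*\gamma$ and $\mu_0=\nu_0*\gamma$. Before clipping, the density of $Z$ in group $s$ is $(\mu_s+(\Lambda-\mu_s))/\int\Lambda$. It does not depend on $s$, so parity holds.

After clipping the error is at most $k$, so we may assume $\Delta\le1$. For $0<\theta\le1$, Lemma~\ref{lem:smooth}(b) gives
\[
\Lambda\le(1+\theta)\mu_0+\frac6\theta\sum_s(\sqrt{\mu_s}-\sqrt{\mu_0})^2 .
\]
By Lemma~\ref{lem:smooth}(a), $\eta\le\int\Lambda-1\le\theta+18\Delta/(\theta\sigma^2)$. The error is at most $k\sigma^2+k\eta$. Now take $\theta=\sigma^2=\Delta^{1/3}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:split} and Proposition~\ref{prop:comm}}

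Since $\int d_s(v,z)\,dz=0$ for each $v$, the definitions give
\begin{equation}\label{eq:layers}
\sum_{l\ge0}d_{s,l}=d_s,\qquad \int d_{s,l}(v,z)\,dz=0\quad(l\ge0),\qquad |d_{s,l}|\le4\theta_lP\quad(l\ge1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By \eqref{eq:layers}, $n_l\le4\theta_lP$ and hence $w_l\le4\theta_l$ for $l\ge1$. On a good cell $w_0\le1/4$, so $w\le1/4+4\theta\le1/2$. These bounds also show that all the series below converge absolutely.

We work inside a good cell $M$. Put $H_{s,l}=d_{s,l}+n_l+w_l(2P_s-P)$. By \eqref{eq:layers} and the definition of $w_l$,
\begin{equation}\label{eq:signed}
(1-2w)P_s+\sum_{l\ge0}H_{s,l}=Q_s+\Gamma,\qquad\int_JH_{s,l}=2\int_Jw_lP_s
\end{equation}
for each cell $J\subseteq M$ of depth $t+l$. It remains to replace the $H_{s,l}$ by nonnegative functions.

For $l\ge1$, let $H'_{s,l}=d_{s,l}+n_l+w_l(2P_s-P)_+$. This is nonnegative, and it is at least $H_{s,l}$. On each cell $J$ of depth $t+l$ we can therefore multiply it by a constant in $[0,1]$ so that its integral becomes $2\int_Jw_lP_s$. Call the result $A_{s,l}$. Finally, set
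\[
A_{s,0}=\sum_{l\ge0}H_{s,l}-\sum_{l\ge1}A_{s,l}.
\]
Both identities in \eqref{eq:split} follow from \eqref{eq:signed}. Moreover,
\[
A_{s,0}\ge H_{s,0}-\sum_{l\ge1}(H'_{s,l}-H_{s,l})\ge d_{s,0}+n_0-w\,(P-2P_s)_+\ge0,
\]
by the definition of $n_0$ and because $w\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comm}]
\emph{Communication.} Each party announces at most $t+\sum_{l\ge1}8l\theta_l=t+16\theta$ bits in expectation.

\emph{Parity.} Fix a group $s$. On a bad cell, $(\hat V,Z)$ has density $Q_s$, since $P_s$ and $Q_s$ give the cell the same mass. On a good cell, the individuals who are not redrawn contribute density $(1-2w)P_s$. The probability of a redraw at level $l$ in a cell $J$ is $2\int_Jw_lP_s$, so these redraws contribute $A_{s,l}$. By \eqref{eq:split}, the density of $(\hat V,Z)$ is $Q_s+\Gamma$ everywhere. Its $z$-marginal does not depend on $s$.

\emph{Error.} We use
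\[
\|Y-Z\|^2\le3\|Y-V\|^2+3\|V-\hat V\|^2+3\|\hat V-Z\|^2 ,
\]
where $\|Y-V\|^2\le k\sigma^2$. All expectations below are conditional on $S=s$.

Outside the band $\|v-z\|_\infty\le2\sigma$, the density $P$ and all the densities $P_{s'}$ vanish. There $d_{s',0}=Q_{s'}\ge0$ for all $s'$, so every $n_l$ vanishes and $\Gamma=0$. Consequently,
\[
\E\|\hat V-Z\|^2\le4k\sigma^2+\int\|v-z\|^2Q_s\le12k\sigma^2+2\cW_2^2(\nu_s,\nu_0).
\]

For the middle term, put
\[
E=\sum_{s'}\big[(\sqrt{P_{s'}}-\sqrt P)^2+(\sqrt{Q_{s'}}-\sqrt P)^2\big].
\]
Lemma~\ref{lem:smooth}(a) in dimension $2k$ gives $\int E\le9\Delta/\sigma^2$. If $|d_{s'}|>\theta_lP$ at some point, then one of $P_{s'}$ and $Q_{s'}$ differs from $P$ there by at least $|d_{s'}|/2>\theta_lP/2$. Lemma~\ref{lem:smooth}(b) therefore gives $\sum_{s'}|g_{s',l}|\le24E/\theta_l$. It also gives $\sum_{s'}(P-2P_{s'})_+\le12E$. Centering at most doubles the $L^1$ norm, so
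\[
\int n_l\le\frac{60}{\theta_l}\int E\qquad(l\ge0).
\]
Since $P_s\le2P+2E$, we obtain
\[
\int_{\rm bad}P_s\le8\int n_0+2\int E\le\frac C\theta\int E,
\qquad
\int_{\rm good}w_lP_s\le2\int n_l+2\int E\le\frac{C2^l}\theta\int E .
\]
A cell of depth $t+l$ has squared diameter $9k4^{-t-l}$. Hence
\[
\E\|V-\hat V\|^2\le9k4^{-t}\Big(\int_{\rm bad}P_s+2\sum_{l\ge0}4^{-l}\int_{\rm good}w_lP_s\Big)\le Ck4^{-t}\frac{\Delta}{\theta\sigma^2}.
\]
The same expectation is also at most $9k4^{-t}$. Averaging over $s$ with weights $p_s$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}

For $b=0$, apply Proposition~\ref{prop:silent}. For $b>0$, apply Proposition~\ref{prop:comm} with
\[
\theta=\frac{\min\{b,1\}}{16},\qquad t=\max\{0,\lfloor b\rfloor-1\},\qquad\sigma^2=2^{-t}\min\{1,\sqrt{\Delta/\theta}\}.
\]
Then $t+16\theta\le b$, $2^{-t}\le4\cdot2^{-b}$, and $4^{-t}\min\{1,\Delta/(\theta\sigma^2)\}\le\sigma^2$. This gives exact parity with
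\[
\cR(f)\le C\Big(u+k2^{-b}\min\big\{1,\sqrt{\Delta/\min\{b,1\}}\big\}\Big).
\]
If $b\le1$, the better of this protocol and the silent one has error at most $C(u+k\eps)$. If $b\ge1$, we use $\min\{1,\sqrt\Delta\}\le\sqrt b\,\eps$ and $\sqrt b\,2^{-b}\le2^{-b/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

Two equally likely point masses at squared distance $u$ have $\cU(f^*)=u/4$. By \eqref{eq:central}, $\cE_\alpha\ge cu$. It remains to prove $\cE_\alpha\ge ck2^{-Cb}\eps$.

The hard model consists of well-separated clusters. In some light clusters, one group has a slight tilt in one coordinate. A short conversation reveals almost nothing about whether a cluster is light, which coordinate is tilted, or in which direction. The parties must then either blur many coordinates for most individuals, or move individuals between clusters.

Put $k'=\lfloor k/2\rfloor\ge k/3$ and $N=\lceil1120(1+b)\rceil k$. We allow one party to hold the first $k'$ outputs and another to hold the rest. Every $k$-party protocol is also a protocol of this kind.

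\paragraph{Step 1: labels.} Let $\F$ be the field with $2^{6N}$ elements, and let $L:\F\to\F_2^{2k}$ be a surjective $\F_2$-linear map. For $\lambda\ne0$, let
\[
\cC_\lambda=\{(x,x')\in\F^\times\times\F^\times: L(xx')=\lambda\},
\]
and let $\pi_\lambda$ be the uniform law on $\cC_\lambda$. The next lemma is the classical discrepancy bound.

\begin{lemma}\label{lem:disc}
Both marginals of $\pi_\lambda$ are uniform on $\F^\times$. For all $A,B\subseteq\F^\times$ and all nonzero $\lambda,\lambda'$,
\[
|\pi_\lambda(A\times B)-\pi_{\lambda'}(A\times B)|\le4^{-N}.
\]
\end{lemma}

\begin{proof}
Each $x\ne0$ has exactly $4^{-k}|\F|$ partners $x'$, and conversely. This proves the first claim and gives $|\cC_\lambda|=4^{-k}|\F|(|\F|-1)$. Next,
\[
|\cC_\lambda\cap(A\times B)|=4^{-k}\sum_{\zeta\in\F_2^{2k}}(-1)^{\zeta\cdot\lambda}\sum_{x\in A,\,x'\in B}(-1)^{\zeta\cdot L(xx')}.
\]
The term $\zeta=0$ does not depend on $\lambda$. For $\zeta\ne0$, the $|\F|\times|\F|$ matrix with entries $(-1)^{\zeta\cdot L(xx')}$ has orthogonal rows. So the inner sum is at most $\sqrt{|\F||A||B|}\le\sqrt{|\F|}\,(|\F|-1)$ in absolute value. The two probabilities thus differ by at most $2\cdot4^k/\sqrt{|\F|}=2^{2k+1-3N}\le4^{-N}$.
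\end{proof}

Our labels are a symbol $\star$ and the triples $(s,j,e)\in[m]\times[k']\times\{\pm1\}$. There are at most $1+k2^k\le4^k-1$ of them, so we can identify them with distinct nonzero values of $\lambda$.

\paragraph{Step 2: the model.} Put $r=2^{-6N/k'}\sqrt{k'}/10$. Since $6N/k'\le18\lceil1120(1+b)\rceil$,
\begin{equation}\label{eq:r}
r^2\ge ck2^{-Cb}.
\end{equation}
A ball of radius $r$ in $\R^{k'}$ has volume at most $(5r/\sqrt{k'})^{k'}=2^{-6N-k'}$. Hence a maximal $r$-separated subset of $[0,1/2]^{k'}$ has at least $2^{6N}$ points. Choose distinct points $y_x$, $x\in\F^\times$, from such a set. Define the centers $y_{x,x'}=(y_x,y_{x'})\in\R^k$, appending a zero if $k$ is odd. Distinct centers are at distance at least $r$. Let
\[
a=\max\{\eps,\min\{b,1\}\}\le1,\qquad\beta=\frac{\eps}{2a}\le\frac12,\qquad h=\frac{r\sqrt\eps}{8\sqrt k},
\]
and let $\psi(\tau)$ be $2\tau-1$ clipped to $[-1,1]$.

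There are $m$ equally likely groups. In group $s$, generate $Y$ as follows.
\begin{enumerate}
\item Draw the label $\lambda=\star$ with probability $1-\beta$. Otherwise, draw $\lambda$ uniformly among all the triples.
\item Draw $(x,x')\sim\pi_\lambda$.
\item Independently of $(x,x')$, draw $T\in[0,1]^k$. It has density $1+ae\psi(T_j)$ if $\lambda=(s,j,e)$, and is uniform if $\lambda$ is $\star$ or belongs to another group.
\item Set $Y=y_{x,x'}+hT$, which lies in $[0,1]^k$.
\end{enumerate}
The distribution function $\tau\mapsto\tau+ae(\tau^2-\tau)$ sends a tilted coordinate to a uniform one and moves it by at most $a/4$. Comparing each group with the law in which $T$ is always uniform, we get
\begin{equation}\label{eq:U}
\cU(f^*)\le\frac{\beta a^2h^2}{16m}\le\frac{\eps^2a}{m}\le u .
\end{equation}
The last step uses $\eps^3\le mu$ and $\eps^2b\le mu$.

\paragraph{Step 3: the label is hidden.} Fix a protocol that is feasible for \eqref{eq:problem}. We may assume that its error $R=\cR(f)$ is finite. Let $\E_s$ denote expectation in group $s$, and let $R_s$ and $B_s$ be the error and the expected number of bits in that group. Let $\E_{s,\lambda}$ denote expectation when the protocol of group $s$ is run with $(x,x')\sim\pi_\lambda$ and with $T$ \emph{uniform}. Put $\kappa_s=4B_s/N$. The average $\kappa$ of these numbers satisfies
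\begin{equation}\label{eq:kappa}
14\kappa\le\frac{56\,bk}{N}\le\frac{b}{20(1+b)}\le\frac a{20}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $G\in[0,1]$ be a function of $\omega$, $T$, the leaf reached, and one of $x$ and $x'$. Then $|\E_{s,\lambda}G-\E_{s,\star}G|\le\kappa_s$ for every label $\lambda$.
\end{lemma}

\begin{proof}
Condition on $\omega$ and $T$, and let $\ell$ be the conditional expected number of bits under $\pi_\star$. If the tree is a single leaf, the two conditional expectations agree, because the marginals in Lemma~\ref{lem:disc} agree.

Otherwise $\ell\ge1$. Cut the tree at depth $N$. Its leaves partition $\F^\times\times\F^\times$ into at most $2^N$ rectangles. Let $G^+$ and $G^-$ equal $G$ where the protocol has finished, and equal $1$ and $0$ respectively elsewhere. On each rectangle, $G^\pm$ is a $[0,1]$-valued function of one argument. It is the average of the indicators of its superlevel sets, which are rectangles. By Lemma~\ref{lem:disc}, the expectations of $G^\pm$ under $\pi_\lambda$ and $\pi_\star$ differ by at most $2^N4^{-N}\le1/N$.

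We have $G^-\le G\le G^+$, and by Markov's inequality $G^+-G^-$ has mean at most $\ell/N$ under $\pi_\star$. So the conditional expectations of $G$ differ by at most $(1+\ell)/N\le2\ell/N$. Finally, $\ell$ has mean at most $2B_s$, since the label $\star$ has probability at least $1/2$.
\end{proof}

Let $\Far$ be the event $\|Z-Y\|>r/8$. On this event, one of the two parties moves its block of outputs by more than $r/16$. Note that $\E_{s,\star}\|Z-Y\|^2\le2R_s$. Markov's inequality, and Lemma~\ref{lem:hide} applied to each party, give
\begin{equation}\label{eq:far}
\E_s\one_\Far\le\frac{64R_s}{r^2},\qquad\E_{s,\lambda}\one_\Far\le\frac{512R_s}{r^2}+2\kappa_s .
\end{equation}

\paragraph{Step 4: test functions.} Let $\chi(z)=\min\{1,(2-4\|z\|/r)_+\}$, and define
\[
F_s(z)=\sum_{j,e}\ \sum_{(x,x')\in\cC_{(s,j,e)}}\chi(z-y_{x,x'})\Big(1+e\,\psi\Big(\frac{z_j-(y_x)_j}{h}\Big)\Big).
\]
The summands, over all $s$, take values in $[0,2]$ and are positive only on disjoint open balls. Each is Lipschitz with constant $8/r+2/h\le3/h$. Therefore $F_s\ge0$ and $\sum_sF_s\le2$. Also $F_s$, being the maximum of its summands, is $(3/h)$-Lipschitz.

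Let $I_s$ indicate that the label has the form $(s,j,e)$. For $j\le k'$, put $\Psi_j=\psi((Z_j-(y_x)_j)/h)$. Outside $\Far$ we have $\|Z-y_{x,x'}\|\le r/4$, and so
\begin{equation}\label{eq:stay}
F_s(Z)=I_s\,(1+e\Psi_j)\qquad\text{outside }\Far,
\end{equation}
where $j$ and $e$ are read from the label. The variables $\Psi_j$ and $\psi(T_j)\Psi_j$ lie in $[-1,1]$, so Lemma~\ref{lem:hide} applies to them with twice the error.

First consider a group $s'\ne s$. There $T$ is uniform when $I_s=1$. The average of $e\,\E_{s',\star}\Psi_j$ over $e=\pm1$ is zero. By \eqref{eq:stay} and Lemma~\ref{lem:hide},
\begin{equation}\label{eq:other}
\E_{s'}F_s(Z)\le\frac\beta m(1+2\kappa_{s'})+\E_{s'}[\one_\Far F_s(Z)].
\end{equation}

Now consider group $s$. For $\lambda=(s,j,e)$, the variable $\psi(T_j)$ has mean zero under $\E_{s,\lambda}$, so
\[
\E_s[1+e\Psi_j\mid\lambda]=\E_{s,\lambda}\big[(1+ae\psi(T_j))(1+e\Psi_j)\big]=1+e\,\E_{s,\lambda}\Psi_j+a\,\E_{s,\lambda}[\psi(T_j)\Psi_j].
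\]
Replacing $\E_{s,\lambda}$ by $\E_{s,\star}$ on the right changes the value by at most $4\kappa_s$. We have $\E_{s,\star}\psi(T_j)^2=1/3$ and $|\Psi_j-\psi(T_j)|\le2|Z_j-Y_j|/h$. The average of $\E_{s,\star}|Z_j-Y_j|$ over $j\le k'$ is at most $\sqrt{2R_s/k'}$. Since the tilted density is at most $2$, \eqref{eq:far} and $\beta\le1/2$ give
\begin{equation}\label{eq:leave}
2\,\E_s[I_s\one_\Far]\le\frac{1024R_s}{mr^2}+\frac{8\beta\kappa_s}m .
\end{equation}
Averaging over $j$ and $e$ and using \eqref{eq:stay}, we conclude that
\begin{equation}\label{eq:own}
\E_s[I_sF_s(Z)]\ge\frac\beta m\Big(1+\frac a3-\frac{2a}h\sqrt{\frac{2R_s}{k'}}-12\kappa_s\Big)-\frac{1024R_s}{mr^2}.
\end{equation}

\paragraph{Step 5: comparing groups.} Couple the output $Z$ of group $s$ optimally with the output $Z'$ of group $s'$. Draw the label of the first individual from its conditional law given $Z$. Since $F_s\ge0$, the Cauchy--Schwarz inequality gives
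\begin{equation}\label{eq:couple}
\E_s[I_sF_s(Z)]-\E_{s'}F_s(Z')\le\E\big[I_s(F_s(Z)-F_s(Z'))\big]\le\frac3h\sqrt{\frac\beta m}\ \cW_2(\nu_{f|s},\nu_{f|s'}).
\end{equation}
We average over all ordered pairs $s\ne s'$. By the triangle inequality through the barycenter, the average Wasserstein distance is at most $2\sqrt{\cU(f)}$. By \eqref{eq:U} and $\alpha\le1/100$, the right side of \eqref{eq:couple} then has average at most $3a\beta/(20m)$. Since $\sum_sF_s\le2$, the last term of \eqref{eq:other} has average at most $128R/((m-1)r^2)\le256R/(mr^2)$.

Insert \eqref{eq:other} and \eqref{eq:own}, use concavity of the square root, and divide by $a\beta/m$. This gives
\[
\frac13\le\frac3{20}+\frac{14\kappa}a+\frac2h\sqrt{\frac{2R}{k'}}+\frac{1280R}{a\beta r^2}.
\]
By \eqref{eq:kappa} and the definitions of $h$ and $\beta$,
\[
\frac2{15}\le2\sqrt{\frac{384R}{\eps r^2}}+\frac{2560R}{\eps r^2}.
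\]
Hence $R\ge10^{-6}\eps r^2$, and \eqref{eq:r} completes the proof. \qed

\subsection{Proofs of Corollary~\ref{cor:bits} and Proposition~\ref{prop:pipe}}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
With $b=2\log_2(k/u)$, the upper bound in Theorem~\ref{thm:main} is at most $2Cu$. Conversely, $\eps\ge\min\{1,\sqrt u\}/\sqrt{1+b}$ and $k\min\{1,\sqrt u\}\ge u\sqrt{k/u}$. So an error of at most $Au$ requires $2^{Cb}\sqrt{1+b}\ge(c/A)\sqrt{k/u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pipe}]
Use the model of Section~\ref{app:lower} with $m=2$ and $b=0$. Its construction does not require $u\le k$. The variables $\Psi_j$ and $\psi(T_j)\Psi_j$ are functions of $(\omega,T,x)$, so their expectations under $\E_{s,\lambda}$ do not depend on $\lambda$. The only other use of Lemma~\ref{lem:hide} was to derive \eqref{eq:leave}. For $m=2$, that inequality holds with $\kappa_s=0$ by the first bound in \eqref{eq:far}. Steps 4 and 5 therefore apply with all $\kappa_s=0$.
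\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Take a silent protocol with parity and finite error. Let $a$ and $K$ be the mean and covariance of $Z$, which are common to all groups. Fix a group $s$. The variable
\[
Y_i-\frac{(\Sigma_s)_{ij}}{(\Sigma_s)_{jj}}\,Y_j
\]
is independent of $(Y_j,\omega)$, and hence of $Z_j$. It follows that $\Cov(Z,Y)=D_s\Sigma_s$, where $D_s$ is diagonal with entries $\Cov(Z_j,Y_j)/(\Sigma_s)_{jj}$. Therefore
\[
K-D_s\Sigma_sD_s=\Cov(Z-D_sY)\succeq0 .
\]
By the Schur complement criterion, this is the constraint in \eqref{eq:sdp}. The error in group $s$ equals
\[
\|a-a_s\|^2+\tr K-2\tr(D_s\Sigma_s)+\tr\Sigma_s ,
\]
and the weighted sum of these errors is smallest at $a=\bar a$. This proves the lower bound.

Conversely, for any feasible $(K,(D_s))$, the stated protocol is silent. It has output law $N(\bar a,K)$ in every group, and its error equals the objective in \eqref{eq:sdp}. On the feasible set, $\tr(D_s\Sigma_s)\le\sqrt{\tr K\,\tr\Sigma_s}$ and $D_s\Sigma_sD_s\preceq K$. The sublevel sets of the objective are thus compact, and the minimum is attained. \qed

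\end{document}
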